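# Generalization on Every Hypothesis Class at a Faster Rate than Density Estimation via Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Lam showed that the excess risk of distributionally robust optimization (DRO) can be bounded through the true loss function alone. For losses that are merely bounded, known bounds of this kind decay no faster than the error of estimating the distribution in total variation, a rate that plug-in methods also attain. We determine how much faster DRO can be. For every $a\in(0,1)$, we construct a statistical model in which a single ambiguity set gives excess risk $O(n^{-a})$ on every hypothesis class, while density estimation, plug-in methods and DRO over total variation balls cannot beat $n^{-a^2}$. Conversely, in every model on a countable space, a rate $n^{-a}$ for DRO on all hypothesis classes implies that the distribution can be estimated at rate $n^{-a^2}$, up to logarithms. The largest possible gain of DRO over estimate-then-optimize is therefore to replace the rate exponent by its square root. We also show that in convex models no algorithm gains more than a logarithmic factor.

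## 1 Introduction

Let $z_1,\dots,z_n$ be iid from an unknown distribution $P$ in a known model $\mathcal P$ on a sample space $\mathcal Z$. We take $\mathcal Z$ countable, which removes measurability questions. A hypothesis class is identified with its set $\mathcal L$ of loss functions $\ell:\mathcal Z\to\mathbb R$. Write $P\ell=\mathbb E_P[\ell(z)]$, and let the true loss function $\ell^*$ minimize $P\ell$ over $\mathcal L$. The excess risk of $\hat\ell\in\mathcal L$ is $P\hat\ell-P\ell^*$. Given a data-driven ambiguity set $\mathcal K$, DRO selects
$$\ell_{\rm dro}\in\arg\min_{\ell\in\mathcal L}\ \sup_{Q\in\mathcal K}Q\ell .$$
Zeng and Lam [1] observed that, whenever $P\in\mathcal K$,
$$P\ell_{\rm dro}-P\ell^*\ \le\ \sup_{Q\in\mathcal K}Q\ell_{\rm dro}-P\ell^*\ \le\ \sup_{Q\in\mathcal K}Q\ell^*-P\ell^*. \tag{1}$$
No member of $\mathcal L$ other than $\ell^*$ appears on the right.

The usual way to apply (1) is to take for $\mathcal K$ a ball around an estimate $\hat P$ and to bound the right side through its radius. The complexity of the class then disappears, and the cost of estimating $P$ takes its place. When losses are only assumed to lie in $[0,1]$, this cost is measured in total variation (TV). But the plug-in method, which minimizes $\hat P\ell$, already has excess risk at most $2\,\mathrm{TV}(\hat P,P)$ on every such class. This leaves a basic question. Must a bound that is free of the hypothesis class pay for estimating the distribution, or can the worst case in DRO improve the rate?

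Our main goal is to answer this with matching exponents. Inequality (1) only needs $\mathcal K$ to be narrow in each *fixed* direction with high probability. We show that a confidence set can be narrow in every fixed bounded direction while its diameter is polynomially larger, and we find how much larger it can be. For example, DRO can have the parametric rate $n^{-1/2}$ on every hypothesis class in a model where density estimation cannot beat $n^{-1/4}$. No model has a larger gap, up to logarithms.

Section 2 positions these results, Section 3 presents them, and Section 4 treats convex and dominated models. The longer proofs are in the appendices.

## 2 Related Work and Comparisons

### 2.1 Bounds from Coverage of the Ambiguity Set

Zeng and Lam [1] apply (1) to maximum mean discrepancy, Wasserstein and $\phi$-divergence balls. For divergences and continuous data they propose a density estimate as the center. Iyengar, Lam and Wang [2] use a parametric center. They point out that existing bounds pay either for the complexity of the class or for the dimension of the distribution. Dellaporta, Barp and Briol [3] extend the kernel bound to contaminated data. In all these results the rate comes from the radius of the ball. Theorem 3.2 shows that this can be polynomially suboptimal.

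Inequality (1) is also the mechanism behind pessimism in offline reinforcement learning [4]. In linear bandits, the shape of the confidence set is known to matter [5]. In our problem the set must be narrow along every bounded function on the sample space.

### 2.2 Optimality of DRO

Van Parys, Mohajerin Esfahani and Kuhn [6] and Bennouna and Van Parys [7] identify the least conservative cost predictions that meet a prescribed asymptotic reliability. Lam [8] shows that DRO cannot improve the large-sample excess risk of empirical optimization on a fixed smooth problem. We study finite-sample excess risk uniformly over all problems.

### 2.3 Learning versus Density Estimation

Vapnik [9] advises against estimating a density on the way to solving a particular problem. For a fixed binary class and a family of marginals, Hopkins, Kane, Lovett and Mahajan [10] place PAC learning strictly between two relaxed forms of density estimation. Their intermediate form, in which each fixed hypothesis is usually among those certified as well estimated, is close in spirit to our narrowness. Their separations use a specially chosen class. Ours has a single procedure that succeeds on all classes, and we know of no earlier separation or converse in that setting.

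Our construction borrows the rare identifying atom and the union over scales from Ben-David, Bie, Kamath and Lechner [11]. Replacing sunflowers by their cores goes back to Razborov [12]. The averaging in Lemma A.1 is a form of Pták's lemma [13].

## 3 General Results

**Definition 3.1 (Class-Free Rate).** An *objective* assigns a number $U(\ell)$ to each sample and each $\ell:\mathcal Z\to[0,1]$. It may depend on $\mathcal P$ but not on $\mathcal L$. It has *class-free rate* $\varepsilon_n>0$ if the following holds for every $n$, every $P\in\mathcal P$ and every finite $\mathcal L\subset[0,1]^{\mathcal Z}$: with probability at least $3/4$, all minimizers of $U$ over $\mathcal L$ have excess risk at most $\varepsilon_n$.

This covers empirical risk minimization with any penalty on $\ell$, plug-in and Bayes rules, and DRO with any ambiguity set built from the data alone. Write $\operatorname{osc}(\ell)=\sup\ell-\inf\ell$. We will use the ambiguity set
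$$\mathcal K=\{Q\in\mathcal P:\ Q(z_j)>0\text{ for all }j\le n\}. \tag{2}$$

**Theorem 3.2 (DRO Outpaces Density Estimation).** *For every $a\in(0,1)$ there is a model $\mathcal P$ such that, for all $n\ge1$:*

*(i) For every $P\in\mathcal P$ and every class $\mathcal L$, DRO over (2) satisfies*
$$\mathbb E[P\ell_{\rm dro}-P\ell^*]\le 6\operatorname{osc}(\ell^*)\,n^{-a}.$$
*In particular, it has class-free rate $24n^{-a}$.*

*(ii) For every estimator $\hat P$ there is $P\in\mathcal P$ with $\mathbb P[\mathrm{TV}(\hat P,P)\ge n^{-a^2}/12]>1/2$.*

*(iii) For DRO over a TV ball with any data-driven center and radius, every class-free rate satisfies $\varepsilon_n\ge n^{-a^2}/192$. This includes all plug-in methods, which have radius zero.*

**Theorem 3.3 (A Matching Converse).** *Let $\mathcal P$ be any model, and suppose some objective has class-free rate $\varepsilon_n\to0$. Then for each $\varepsilon\in(0,1/2)$ there is an estimator, based on finitely many observations, with $\mathbb P[\mathrm{TV}(\hat P,P)\le\varepsilon]\ge0.9$ for all $P\in\mathcal P$. If $\varepsilon_n\le An^{-a}$ with $a\in(0,1)$, then*
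$$C\,\varepsilon^{-1/a^2}\big(\log(1/\varepsilon)\big)^{7/(1-a)}$$
*observations suffice, where $C$ depends only on $A$ and $a$.*

Thus DRO has a vanishing class-free rate exactly when the model is learnable in TV, and the exponent $a^2$ in Theorem 3.2 is sharp. At a fixed accuracy, in contrast, the gap can be infinite.

**Theorem 3.4 (Separation at Fixed Accuracy).** *For every $\varepsilon\in(0,1/2]$ there is a model in which DRO over (2) has expected excess risk at most $(2\varepsilon+e^{-\varepsilon n})\operatorname{osc}(\ell^*)$ on every class. In the same model, for every $n$ and every estimator, some $P$ satisfies $\mathbb P[\mathrm{TV}(\hat P,P)\ge1/8]>1/2$.*

Both separations rest on the following lemma.

**Lemma 3.5 (Building Block).** *For every integer $k\ge1$ and $\varepsilon\in(0,1)$ there are a finite set $V$, maps $y_1,\dots,y_D$ on $V$ called views, and distributions $(G_v)_{v\in V}$ on a finite set, such that:*

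*(a) $\mathrm{TV}(G_u,G_v)\ge1/2$ whenever $u\ne v$.*

*(b) If $v$ is uniform on $V$, no rule that sees at most $k$ prescribed views of $v$ and $k$ independent draws from $G_v$ recovers $v$ with probability above $1/8$.*

*(c) For every $v$ and every $[0,1]$-valued $g$,*
$$\frac1D\sum_{i=1}^D\ \max_{u:\,y_i(u)=y_i(v)}(G_ug-G_vg)\le\varepsilon .$$

So one random view certifies the mean of any given bounded function, although $k$ views do not locate the distribution.

Here is the idea, with details in Appendix A. The parameter is an array indexed by the $k$-subsets of $[D]=\{1,\dots,D\}$, and view $i$ erases the entries whose index contains $i$. A draw from $G_v$ is a noisy fingerprint of $v$ with random parts blanked out. A given change of $v$ shows in the fingerprint. A change confined to what a *random* view erases looks like a few more random blanks. The difficulty is that the change can have any pattern, and a sunflower argument deals with this.

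*Proof of Theorem 3.2.* For each $N\ge1$ put
$$\beta=N^{-a^2}/3,\qquad \alpha=N^{-a}/3,\qquad \gamma=1/(3N),$$
and apply Lemma 3.5 with $k=N$ and $\varepsilon=\alpha$. Let $\Lambda_v$ be the law of $(i,y_i(v))$ for uniform $i$. On a disjoint union of four finite sets, define
$$P_{N,v}=(1-\beta-\alpha-\gamma)\,\delta_*+\beta G_v+\alpha\Lambda_v+\gamma\,\delta_v ,$$
where $*$ is a dummy point. Use disjoint sample spaces for different $N$, and let $\mathcal P$ consist of all the $P_{N,v}$.

(i) Let $P=P_{N,v}$. The set (2) contains $P$ almost surely, and all its members have the same $N$. By (1), it suffices to show that $w=\max_{Q\in\mathcal K}(Qg-Pg)$ has mean at most $6n^{-a}$ for each $[0,1]$-valued $g$.

Condition on which of the four parts each observation comes from. We always have $w\le\beta+\alpha+\gamma\le3\beta$. If a view is observed, the first one has a uniform index, so by (c) the conditional mean of $w$ is at most $\beta\alpha+\alpha+\gamma\le3\alpha$. If $v$ itself is observed, then $w=0$. Since $e^{-x}\le x^{-a}$,
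$$\mathbb E w\le3\beta e^{-\alpha n}+3\alpha e^{-\gamma n}\le3\beta(\alpha n)^{-a}+3\alpha(\gamma n)^{-a}=2(3/n)^a\le 6n^{-a}.$$

(ii) Take $N=n$ and $v$ uniform. By (a), an estimate with error below $\beta/4$ determines $v$. The atom $v$ is observed with probability at most $n\gamma=1/3$. Otherwise the sample contains at most $k$ views, whose indices are independent of $v$, and at most $k$ draws from $G_v$. By (b), $v$ is recovered with probability at most $1/3+1/8<1/2$.

(iii) Let $\hat P$ be the center and $\hat\eta\in[0,1]$ the radius. Take $P$ from (ii), and assume without loss of generality that $\varepsilon_n\le1/8$.

First consider the class formed by the constant $1/2$ and the losses $\frac12+2\varepsilon_n+\frac14(\mathbf 1_B-P(B))$ for $B\subset\operatorname{supp}P$. With probability at least $3/4$ the constant is the only minimizer. Then $\hat P(B)+\hat\eta>P(B)-8\varepsilon_n$ for all these $B$, so $\mathrm{TV}(\hat P,P)<\hat\eta+8\varepsilon_n$.

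Next consider the class $\{\frac12,\ \frac12-2\varepsilon_n+\frac14\mathbf 1_{\{z\}}\}$ with $z\notin\operatorname{supp}P$. With probability at least $3/4$ the constant is not a minimizer. The ball contains $(1-\hat\eta)\hat P+\hat\eta\delta_z$, so this forces $\hat\eta<8\varepsilon_n$.

Hence $\mathrm{TV}(\hat P,P)<16\varepsilon_n$ with probability at least $1/2$, and (ii) gives the claim. ∎

*Proof of Theorem 3.4.* Use $P_{N,v}=(1-\varepsilon)G_v+\varepsilon\Lambda_v$, with Lemma 3.5 applied to $k=N$ and this $\varepsilon$. As above, $w$ has conditional mean at most $2\varepsilon$ once a view is observed. An estimate with error below $1/8$ determines $v$, and for $N=n$ this has probability at most $1/8$. ∎

We now outline the proof of Theorem 3.3, which is given in Appendix C. A class-free rate yields confidence sets that are narrow in each fixed direction. These give a test of $P$ against all $\varepsilon$-far members of $\mathcal P$, using $m\asymp\varepsilon^{-1/a}$ observations. That test is a single fixed function on $\mathcal Z^m$. If a confidence set is narrow along it, then all members of the set are within $\varepsilon$ of $P$.

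The task is therefore to pass from functions of one observation to functions of $m$ observations. Intersecting $m$ independent sets of width $1/m$ does this with $m^{1+1/a}$ observations, which gives the wrong exponent. A stopping-time argument (Lemma C.3) lowers the cost to nearly $m^{1/a}$.

## 4 Specialization to Convex and Dominated Models

### 4.1 A Bound for All Algorithms

Many familiar models are convex, such as Hölder balls and classes of monotone densities. There the gain largely disappears, even for algorithms tailored to the class.

Let $T_n$ be the minimax expected TV error over $\mathcal P$. Let $R_n$ be the supremum, over finite $\mathcal L\subset[0,1]^{\mathcal Z}$, of the minimax expected excess risk among all randomized algorithms that know $\mathcal L$. The plug-in method gives $R_n\le2T_n$.

**Theorem 4.1 (Convex and Dominated Models).** *Suppose that either (i) some measure $\nu$ of total mass $B$ satisfies $P\le\nu$ for all $P\in\mathcal P$, or (ii) $\mathcal P$ is convex, in which case set $B=n^2$. Then*
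$$T_{kn}\le10R_n+3/n,\qquad\text{where }k=\big\lceil8\log\big(3+2n\log(Bn)\big)\big\rceil .$$

The proof is in Appendix D. On a finite alphabet one may take $B=|\mathcal Z|$, so that $k=O(\log n+\log\log|\mathcal Z|)$. In these models, the recipe of [1] with a TV ball around a minimax estimator is nearly optimal among all algorithms.

### 4.2 Strengths and Limitations Compared with Plug-in Methods

Theorem 3.2 exhibits an advantage of DRO in the rate itself. It needs no distribution shift or misspecification, and it holds against every choice of estimator. The model is artificial and extremely large, and we make no computational claim. Theorem 4.1 shows that nonconvexity and a very large alphabet are both necessary for a polynomial gain.

Theorem 3.3 concerns objectives that do not depend on the class. We do not know whether it extends to class-dependent algorithms in arbitrary models, or whether its logarithmic factor is needed.

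## Appendix A. Proof of Lemma 3.5

### A.1 Cores of a Hypergraph

Let $J$ be a finite family of $k$-sets, called edges, and let $s\ge1$. A set $S$ is an *$s$-core* if, for every set $X$ with $|X|\le s$ and $X\cap S=\emptyset$, some edge contains $S$ and misses $X$. Let $\mathcal M_s(J)$ be the family of inclusion-minimal $s$-cores. Three facts follow from the definition.

- Every edge is a core, and every core lies in an edge. An $s'$-core is an $s$-core when $s'\ge s$.
- If all edges contain $i$, then so do all cores (take $X=\{i\}$).
- An $s$-core $S$ with $|S|<k$ lies in at least $s/k$ edges that are pairwise disjoint outside $S$ (choose them greedily).

**Lemma A.1.** *(i) $|\mathcal M_s(J)|\le(k+1)!\,s^k$.*

*(ii) For any $s_1<s_2<\cdots$ and $\varepsilon>0$ there is a finitely supported distribution $\lambda$ on the positive integers such that, for every $J$,*
$$\lambda\{m:\mathcal M_{s_m}(J)\ne\mathcal M_{s_{m+1}}(J)\}\le\varepsilon .$$

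The proof is in Appendix B. It is essential that $\lambda$ does not depend on the number of vertices of $J$.

### A.2 Construction

We prove Lemma 3.5 with $4\varepsilon$ in place of $\varepsilon$ in (c). Put $p=2^{-k-3}$ and $s_1=1$. Given $s_m$, let $b_m=(k+1)!\,s_m^k$, and choose integers $d_m$ and then $s_{m+1}>s_m$ with
$$p^{-b_m}(2kb_m)^2/d_m\le\varepsilon^2,\qquad b_md_m^k\,(1-d_m^{-k})^{s_{m+1}/k}\le\varepsilon. \tag{3}$$
Take $\lambda$ from Lemma A.1, and let $H$ be the largest $d_m^k$ on its support. Choose $D\ge H$ and a finite alphabet $\mathcal A$ with
$$2^H\sqrt{kH4^H/D}\le\varepsilon,\qquad |\mathcal A|\ge8\cdot4^{kH}. \tag{4}$$

Let $V$ be the set of arrays $v=(v_T)$ with entries in $\mathcal A$, indexed by the $k$-subsets $T$ of $[D]$. Let $y_i(v)=(v_T)_{T\not\ni i}$. A draw $(m,\chi,\omega)$ from $G_v$ is generated as follows.

1. Draw $m\sim\lambda$ and a uniformly random coloring $\chi:[D]\to[d_m]$. For each $k$-set $\tau$ of colors, let $v[\tau]=(v_T:\chi(T)=\tau)$.
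2. Form a hidden family $O$ by including each nonempty set of at most $k$ colors independently with probability $p$. Call $\tau$ *live* if it contains no member of $O$.
3. The table $\omega$ has one bit for each pair $(\tau,x)$, where $x$ is a possible value of $v[\tau]$. For each live $\tau$, *plant* the entry $(\tau,v[\tau])$ by setting its bit to $1$. All other bits are independent Bernoulli$(1/4)$.

### A.3 Properties (a) and (b)

Suppose $u_T\ne v_T$. Consider the event that $\tau=\chi(T)$ has $k$ elements and $\omega(\tau,v[\tau])=1$. Since $d_m\ge4k^2$, its probability under $G_v$ is at least $1-1/8-2^kp=3/4$. Under $G_u$ this entry is not planted, so the probability is at most $1/4$. This proves (a).

For (b), choose a $k$-set $T$ containing the indices of the prescribed views. None of these views involves $v_T$. Reveal all other entries of $v$, so that $v_T$ remains uniform on $\mathcal A$. At most $H$ entries are planted, so $G_v\le4^HG_0$, where $G_0$ is the law with no planting. A rule based on $k$ draws therefore finds $v_T$ with probability at most $4^{kH}/|\mathcal A|\le1/8$.

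### A.4 Property (c)

Fix $v$, and any $u_1,\dots,u_D$ with $y_i(u_i)=y_i(v)$. It suffices to show that
$$\mathrm{TV}\Big(\frac1D\sum_iG_{u_i},\,G_v\Big)\le4\varepsilon .$$
Let $J_i=\{T:(u_i)_T\ne v_T\}$. Every edge of $J_i$ contains $i$. Given $m$ and $\chi$, the color sets affected by $u_i$ form the family
$$F_i=\{\tau:u_i[\tau]\ne v[\tau]\}=\{\chi(T):T\in J_i,\ |\chi(T)|=k\}.$$

*Step 1: the new entries average out.* Define $G_i'$ as $G_v$, except that nothing is planted for $\tau\in F_i$. Condition on $(m,\chi,O)$, and let
$$E_i=\{(\tau,u_i[\tau]):\tau\in F_i\text{ is live}\}.$$
The density of $G_{u_i}$ with respect to $G'_i$ is $\rho_i=\prod_{e\in E_i}4\,\omega(e)$.

Group the indices $i$ by the value of $F_i$. There are at most $2^H$ groups, and $G_i'$ is the same throughout a group. Under this common law, all bits in $\bigcup_jE_j$ are independent Bernoulli$(1/4)$.

An entry $(\tau,x)\in E_i$ has $x_T\ne v_T$ for some $T$. If it also lies in $E_j$, then $T\in J_j$, so $j\in T$. Hence $E_i$ meets at most $kH$ of the sets $E_j$. The variables $\rho_i$ and $\rho_j$ are independent when $E_i\cap E_j=\emptyset$, and they always have covariance at most $4^H$. Within each group, therefore,
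$$\mathbb E\Big|\sum_i(\rho_i-1)\Big|\le\sqrt{DkH4^H}.$$
Summing over groups and using (4),
$$\mathrm{TV}\Big(\frac1D\sum_iG_{u_i},\ \frac1D\sum_iG'_i\Big)\le\varepsilon. \tag{5}$$

*Step 2: the missing entries have a short description.* Given $m$, call $i$ *stable* if $\mathcal M_{s_m}(J_i)=\mathcal M_{s_{m+1}}(J_i)$. Let $\mathcal S_i$ be this family if $i$ is stable, and the empty family otherwise. It has at most $b_m$ members, each containing $i$. Put
$$O_i=\{\chi(S):S\in\mathcal S_i,\ \chi\text{ is injective on }S\}.$$
We claim that for stable $i$, with probability at least $1-\varepsilon$ over $\chi$,
$$F_i=\{\tau:\tau\text{ contains a member of }O_i\}. \tag{6}$$

The inclusion $\subset$ always holds, because every edge contains a minimal core. For the reverse inclusion, fix $S\in\mathcal S_i$, condition on an injective coloring of $S$, and fix $\tau\supset\chi(S)$. If $|S|=k$, then $S$ is an edge and $\tau\in F_i$. Otherwise $S$ lies in at least $s_{m+1}/k$ edges that are disjoint outside $S$. Independently, each of them has color set $\tau$ with probability at least $d_m^{-k}$. A union bound over $S$ and $\tau$, with (3), proves the claim.

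Define $G''_i$ as $G_v$, but with $O\cup O_i$ in place of $O$. When (6) holds, $G'_i$ and $G''_i$ agree given $(m,\chi)$. By Lemma A.1, $i$ is unstable with probability at most $\varepsilon$. Thus
$$\mathrm{TV}(G'_i,G''_i)\le2\varepsilon\quad\text{for every }i. \tag{7}$$

*Step 3: the random blanks hide that description.* Given $(m,\chi)$, the law of $O\cup O_i$ has density
$$\pi_i=p^{-|O_i|}\,\mathbf 1\{O_i\subset O\}$$
with respect to the law of $O$. The covariance of $\pi_i$ and $\pi_j$ is at most $p^{-b_m}$, and it vanishes unless $O_i\cap O_j\ne\emptyset$.

This intersection can be nonempty in only two ways. Either $\chi$ is not injective on the at most $2kb_m$ vertices of $\mathcal S_i\cup\mathcal S_j$, or $\mathcal S_i$ and $\mathcal S_j$ share a member. In the second case, $j$ is one of the at most $kb_m$ vertices of $\mathcal S_i$. By (3) and $D\ge d_m$,
$$\mathbb E_\chi\operatorname{Var}_O\Big(\frac1D\sum_i\pi_i\Big)\le p^{-b_m}\Big(\frac{(2kb_m)^2}{2d_m}+\frac{kb_m}D\Big)\le\varepsilon^2 .$$
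The table is generated from the hidden family by the same rule under $G_i''$ and under $G_v$. Therefore $\mathrm{TV}(\frac1D\sum_iG''_i,G_v)\le\varepsilon$. Together with (5) and (7), this proves (c). ∎

## Appendix B. Proof of Lemma A.1

(i) A sunflower is a family of sets whose pairwise intersections all equal one set $Y$. The Erdős–Rado lemma [14] states that any family of more than $j!\,s^j$ sets of size $j$ contains a sunflower with $s+1$ members.

Suppose $s+1$ minimal $s$-cores formed a sunflower. Any $X$ of size at most $s$ that is disjoint from $Y$ misses one of them, so some edge contains $Y$ and misses $X$. Then $Y$ is an $s$-core, contradicting minimality. Summing $j!\,s^j$ over $0\le j\le k$ proves (i).

(ii) Let $x_m(J)\in\mathbb N^{k+1}$ list the numbers of members of $\mathcal M_{s_m}(J)$ of sizes $0,\dots,k$. Suppose $\mathcal M_{s_m}\ne\mathcal M_{s_{m+1}}$, and let $j$ be the smallest size at which they differ.

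A member $S$ of $\mathcal M_{s_{m+1}}$ of size $j$ is an $s_m$-core, so it contains some $S'\in\mathcal M_{s_m}$. If $|S'|<j$, then $S'\in\mathcal M_{s_{m+1}}$, contradicting the minimality of $S$. So $S\in\mathcal M_{s_m}$. It follows that $x_{m+1}(J)$ is lexicographically smaller than $x_m(J)$.

By (i), the sequences $(x_m(J))_{m\ge1}$ lie in a product of finite sets. Let $\Omega$ be the closure of the set of all these sequences, which is compact. Every point of $\Omega$ is lexicographically nonincreasing, hence eventually constant. So the continuous functions $\mathbf 1\{x_m\ne x_{m+1}\}$ tend to zero pointwise on $\Omega$. By the Riesz representation theorem and dominated convergence, they tend to zero weakly in $C(\Omega)$. By Mazur's lemma, some finite convex combination of them has supremum at most $\varepsilon$. Its weights define $\lambda$. ∎

## Appendix C. Proof of Theorem 3.3

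Write $Q^m$ for the $m$-fold product of $Q$. Given the true distribution $P$, a set $\mathcal C\subset\mathcal P$ and $\psi:\mathcal Z^m\to[0,1]$, define
$$w_{\mathcal C}(\psi)=\sup_{Q\in\mathcal C\cup\{P\}}(Q^m\psi-P^m\psi)\in[0,1].$$
A data-driven set $\mathcal C$ is *$(m,\eta)$-narrow* if $\mathbb E\,w_{\mathcal C}(\psi)\le\eta$ for all $P\in\mathcal P$ and all such $\psi$. It is then also $(m',\eta)$-narrow for $m'\le m$. Independent sets are built from disjoint batches of observations.

**Lemma C.1 (From Objectives to Confidence Sets).** *Suppose $U$ has class-free rate $\varepsilon_n$. From $n\lceil8\log(1/\delta)\rceil$ observations one can build $\mathcal C\subset\mathcal P$ such that, for every $P\in\mathcal P$ and $g:\mathcal Z\to[0,1]$,*
$$\mathbb P[P\notin\mathcal C]\le\delta,\qquad\mathbb P[w_{\mathcal C}(g)>12\varepsilon_n]\le\delta .$$

*Proof.* We may assume $\varepsilon_n\le1/8$, since otherwise $\mathcal C=\mathcal P$ works. From $n$ observations define
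$$\mathcal C^0=\{Q\in\mathcal P:\ Q\ell\le\tfrac12+\varepsilon_n\text{ for all }\ell\text{ with }U(\ell)\le U(\tfrac12)\}.$$

Apply Definition 3.1 to the constant $1/2$ together with finitely many $\ell$ satisfying $P\ell>1/2+\varepsilon_n$. With probability at least $3/4$, all of them have $U(\ell)>U(1/2)$. Because $\mathcal Z^n$ is countable, the intersection of these events over all such $\ell$ equals a countable subintersection. Hence $\mathbb P[P\in\mathcal C^0]\ge3/4$.

Next apply the definition to $\{1/2,\ell\}$ with $\ell=\frac12-2\varepsilon_n+\frac14(g-Pg)$. With probability at least $3/4$ we have $U(\ell)<U(1/2)$, and then $w_{\mathcal C^0}(g)\le12\varepsilon_n$.

Let $\mathcal C$ consist of the distributions lying in more than half of $\lceil8\log(1/\delta)\rceil$ independent copies of $\mathcal C^0$. By Hoeffding's inequality, each of the two properties holds for more than half of the copies with probability at least $1-\delta$. Any two majorities intersect, which gives the lemma. ∎

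**Lemma C.2 (Products).** *If $\mathcal C$ is $(m,\eta)$-narrow, $\mathcal C'$ is $(m',\eta')$-narrow, and they are independent, then $\mathcal C\cap\mathcal C'$ is $(m+m',\eta+\eta')$-narrow.*

*Proof.* For $x\in\mathcal Z^m$ let $\psi'(x)=\sup_{Q\in\mathcal C'\cup\{P\}}Q^{m'}\psi(x,\cdot)$. For $Q\in(\mathcal C\cap\mathcal C')\cup\{P\}$,
$$Q^{m+m'}\psi\le Q^m\psi'\le P^m\psi'+w_{\mathcal C}(\psi').$$
The first term has mean at most $P^{m+m'}\psi+\eta'$. The second has mean at most $\eta$, since $\psi'$ is independent of $\mathcal C$. ∎

**Lemma C.3 (Squaring the Width).** *Let $\mathcal C_0,\dots,\mathcal C_r$ be $(m,\eta)$-narrow and let $\mathcal D$ be $(1,\theta)$-narrow, all independent. Their intersection is $(m,\ 4\eta^2+2m\theta+3m2^{-r})$-narrow.*

*Proof.* Fix $P$ and $\psi$, and let $\mathcal B=\mathcal C_1\cap\dots\cap\mathcal C_r$. For a history $h\in\mathcal Z^j$ with $j\le m$, define
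$$f(h)=P^{m-j}\psi(h,\cdot),\qquad e(h)=\big(w_{\mathcal B}(\psi(h,\cdot))-2\eta\big)_+,$$
with $e=0$ when $j=m$. Then $0\le f+e\le1$. Markov's inequality and independence give $\mathbb Ee(h)\le2^{-r}$. For $j<m$, define
$$u(h)=\sup_{Q\in\mathcal D\cup\{P\}}Q\big[(f+e)(h,\cdot)\big]-f(h)\ \ge0 .$$
Since $\mathcal D$ is independent of $e$, we have $\mathbb Eu(h)\le\theta+2^{-r}$.

Now fix all the random sets, and let $Q$ equal $P$ or lie in their intersection. Draw $m$ auxiliary points from $Q$, and let $h_j$ consist of the first $j$. Let $\sigma$ be the first $j<m$ with $\sum_{l\le j}u(h_l)>2\eta$, and let $\sigma=m$ if there is none. This is a stopping time. Since $Q\in\mathcal B\cup\{P\}$,
$$Q^m\psi\le\mathbb E_Q[(f+e)(h_\sigma)]+2\eta\,Q^m(\sigma<m).$$
Since $Q\in\mathcal D\cup\{P\}$ and $e\ge0$, the process $(f+e)(h_j)-\sum_{l<j}u(h_l)$ is a $Q$-supermartingale. Hence
$$\mathbb E_Q[(f+e)(h_\sigma)]\le P^m\psi+e(h_0)+\mathbb E_Q\sum_{l<\sigma}u(h_l).$$

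Let $\varphi=\min\{1,\frac1{2\eta}\sum_{l<m}u(h_l)\}$, a function on $\mathcal Z^m$. Then $\mathbf 1\{\sigma<m\}\le\varphi$ and $\sum_{l<\sigma}u(h_l)\le2\eta\varphi$. Combining these bounds,
$$Q^m\psi-P^m\psi\ \le\ e(h_0)+4\eta\,Q^m\varphi\ \le\ e(h_0)+2\sum_{l<m}P^lu+4\eta\,w_{\mathcal C_0}(\varphi).$$
The right side does not depend on $Q$, and $\varphi$ is independent of $\mathcal C_0$. Its mean is therefore at most $2^{-r}+2m(\theta+2^{-r})+4\eta^2$. ∎

*Proof of Theorem 3.3.* **Reduction to narrowness.** Let $\mathcal T$ be the set of Lemma C.1 with $\delta=1/8$ and the least $n$ such that $12\varepsilon_n\le\varepsilon$. Let $m$ be the number of observations it uses, and put $\psi_P(x)=\mathbf 1\{P\notin\mathcal T(x)\}$ on $\mathcal Z^m$. Then $P^m\psi_P\le1/8$.

Suppose $Q\in\mathcal P$ and $\mathrm{TV}(P,Q)>\varepsilon$. Apply the width bound under $Q$ to the indicator of $\{z:P(z)>Q(z)\}$. It gives $Q^m\psi_P\ge7/8$.

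Now suppose that $\mathcal N$ is $(m,1/32)$-narrow and misses $P$ with probability at most $1/24$. If $\mathcal N$ contains a $Q$ as above, then $w_{\mathcal N}(\psi_P)\ge3/4$. By Markov's inequality this has probability at most $1/24$. So with probability at least $11/12$, the set $\mathcal N$ is nonempty and all its members are within $\varepsilon$ of $P$. Any member serves as $\hat P$, and it remains to build $\mathcal N$.

Call the set of Lemma C.1 a *basic set of accuracy $\theta$* if $12\varepsilon_n\le\theta/2$ and $\delta\le\theta/2$. Such a set is $(1,\theta)$-narrow. By Lemma C.2, the intersection of $m$ independent basic sets of accuracy $1/(32m)$ is a valid $\mathcal N$. This proves the first assertion.

**The rate.** Let $\varepsilon_n\le An^{-a}$, so that $m=O(\varepsilon^{-1/a})$. It suffices to treat $\varepsilon$ below a constant depending on $A$ and $a$. Set
$$L=\big\lceil(\log(1/\varepsilon))^{2a/(1-a)}\big\rceil,\qquad\eta=\frac1{8L^2},\qquad r=\lceil\log_2(96L^3m)\rceil .$$
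For small $\varepsilon$ we have $L\ge2$ and $L^{1/a-1}\ge\log^2(1/\varepsilon)\ge2(r+1)$. Let $j^*$ be least with $L^{j^*}\ge m$. All basic sets below use $\delta=\varepsilon^{2/a^2}$. Their accuracies are at least $1/(64L^3m)$, which exceeds $2\delta$ for small $\varepsilon$.

We construct $(L^j,\eta)$-narrow sets $\mathcal N_j$ for $j\le j^*$. Let $\mathcal N_0$ be a basic set of accuracy $\eta$. By Lemma C.2, the intersection of $L$ independent copies of $\mathcal N_j$ is $(L^{j+1},L\eta)$-narrow. Let $\mathcal N_{j+1}$ be the intersection of $r+1$ independent such sets and one further basic set of accuracy $\eta/(8L^{j+1})$. By Lemma C.3, its mean width is at most
$$4L^2\eta^2+\eta/4+\eta/4=\eta .$$

Let $c_j$ be the number of observations used by $\mathcal N_j$. For a constant $C_1=C_1(A,a)$,
$$c_0\le C_1L^{2/a}\log(1/\delta),\qquad c_{j+1}\le(r+1)L\,c_j+C_1L^{(j+3)/a}\log(1/\delta).$$
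Since $(r+1)L\le L^{1/a}/2$, induction gives $c_j\le2C_1L^{(j+2)/a}\log(1/\delta)$. Therefore
$$c_{j^*}\le2C_1(L^3m)^{1/a}\log(1/\delta)=O\Big(\varepsilon^{-1/a^2}\big(\log(1/\varepsilon)\big)^{1+6/(1-a)}\Big).$$
Finally, $\mathcal N_{j^*}$ is an intersection of at most $c_{j^*}$ basic sets. It misses $P$ with probability at most $c_{j^*}\delta$, which is below $1/24$ for small $\varepsilon$. Since $\eta\le1/32$, we may take $\mathcal N=\mathcal N_{j^*}$. ∎

## Appendix D. Proof of Theorem 4.1

*A consequence of the bound $R_n$.* Let $P$ have a finitely supported prior on $\mathcal P$, and let $M$ be its posterior mean after $n$ observations. We claim that for every $c:\mathcal Z\to[0,\infty)$,
$$\mathbb E\sum_z(P(z)-c(z))_+-\mathbb E\sum_z(M(z)-c(z))_+\le2R_n. \tag{8}$$
Fix a finite $\mathcal Z_0\subset\mathcal Z$. Use the losses $(1+c(S)-\mathbf 1_S)/2$ for $S\subset\mathcal Z_0$ with $c(S):=\sum_{z\in S}c(z)\le1$. The optimal risk is $(1-\sum_{\mathcal Z_0}(P-c)_+)/2$, and every choice has posterior risk at least $(1-\sum_{\mathcal Z_0}(M-c)_+)/2$. Letting $\mathcal Z_0\uparrow\mathcal Z$ gives (8).

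*Reduction to a prior.* Estimators with values in the subprobability vectors form a compact convex set in the product topology. The risk $\mathbb E\sum_z(P-\hat P)_+$ is convex and continuous on this set. Completing $\hat P$ to a probability does not increase the risk, which then equals the expected TV error. By the minimax theorem [15], it suffices to bound the Bayes risk of each finitely supported prior. Fix one, with mean $\bar P$.

*A dominating measure.* We claim that some $\nu$ of mass $B$ satisfies
$$\mathbb E\sum_z(P-\nu)_+\le2R_n+1/n. \tag{9}$$
In case (i) this is immediate. In case (ii), take $\nu=B\bar P$. Apply (8) with $c=\bar P$ to the mixture $P'=\frac1B\sum_{i\le B}P_i$, where the $P_i$ are iid from the prior. Since $(P'-\bar P)_+\ge\sum_i(P_i/B-\bar P)_+$, the first term of (8) is at least the left side of (9).

For the second term, also reveal the indices and distributions of the at most $n$ components that were sampled. By Jensen's inequality this can only increase the term. The posterior mean is then at most $\bar P$ plus a measure of mass $n/B=1/n$. This proves (9).

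*Quantization.* Split the data into $k$ blocks of size $n$. Let $\mathcal F_t$ be generated by the first $t$ blocks, and put $M_t=\mathbb E[P\mid\mathcal F_t]$ and $\Delta=\mathbb E\,\mathrm{TV}(P,M_k)$. Let $X(z)$ be the largest point not exceeding $M_k(z)$ in the grid
$$\{0\}\cup\{\nu(z)(1+1/n)^{-j}:\ 0\le j\le\lceil2n\log(Bn)\rceil\}.$$
The grid has at most $e^{k/8}$ points, and $M_k-X\le(M_k-\nu)_++M_k/n+\nu/(Bn)$. At each $z$ define
$$W=\min\big\{\mathbb E[(P-X)_+\mid\mathcal F_k],\ \mathbb E[(X-P)_+\mid\mathcal F_k]\big\}.$$
Then $W\ge\mathbb E[(P-M_k)_+\mid\mathcal F_k]-(M_k-X)$. By (9) and Jensen's inequality,
$$\bar W:=\mathbb E\sum_zW(z)\ge\Delta-2R_n-3/n .$$
It remains to show $\bar W\le8R_n$, and we may assume $\bar W>0$.

*An uninformative block.* We use the chain rule as in correlation rounding [16]. Give the pair $(z,\text{data})$ the probability law $\tilde{\mathbb P}=W(z)\,\mathbb P(\text{data})/\bar W$. Under this law, the entropy of $X(z)$ given $z$ is at most $k/8$. So for some $t<k$, the mutual information between $X(z)$ and block $t+1$, given $z$ and $\mathcal F_t$, is at most $1/8$. By Pinsker's inequality, the conditional laws of $X(z)$ given $(z,\mathcal F_t)$ and given $(z,\mathcal F_{t+1})$ are at mean TV distance at most $1/4$.

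Let $c(z)$ be a median of the first of these laws, and $0$ where that law is undefined. Then $c$ is $\mathcal F_t$-measurable, and
$$\mathbb E\sum_z\min\big\{\mathbb E[W\mathbf 1\{X\ge c\}\mid\mathcal F_{t+1}],\ \mathbb E[W\mathbf 1\{X\le c\}\mid\mathcal F_{t+1}]\big\}\ge\bar W/4 .$$
The two conditional expectations are at most $\mathbb E[(P-c)_+\mid\mathcal F_{t+1}]$ and $\mathbb E[(c-P)_+\mid\mathcal F_{t+1}]$, respectively. The minimum of these two quantities equals
$$\mathbb E[(P-c)_+\mid\mathcal F_{t+1}]-(M_{t+1}-c)_+ .$$
Apply (8) with the posterior given $\mathcal F_t$ as the prior, and average. This gives $\bar W/4\le2R_n$, so $\Delta\le10R_n+3/n$. ∎
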